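# A Sharp Bound on the Gain from Long Steps in an Interior-Point Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang's interior-point algorithm chooses the centering parameter and the step size together so as to minimize the duality gap. Its step size is at most one, and its iterates lie in an $\ell_2$ neighborhood of the central path of fixed radius $\theta<1$. We determine how much can be gained by relaxing these restrictions. Suppose that step sizes up to $\bar\alpha\ge1$ and an $\ell_2$ radius $\bar\theta\ge\theta$ are permitted, while the $\ell_\infty$ radius remains $\theta$. We prove that on a problem with $n$ variables, no choice of the parameters halves the gap more than $O(\min\{\bar\alpha\bar\theta,\sqrt n\})$ times faster than Yang's algorithm, and we construct problems that attain this factor. In particular, some problems are solved exactly by two Newton iterations in the original neighborhood, although every choice of step sizes at most one in that neighborhood needs $\Omega(\sqrt n)$ iterations to halve the gap. We also give a fixed periodic schedule that halves the gap in $O(\log n)$ iterations from a central point, provided the projections along the central path have bounded $\ell_\infty$ norm. Constants may depend on $\theta$, and arithmetic is exact.

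## 1 Introduction

An iteration of a primal-dual path-following method is governed by two numbers, the centering parameter $\sigma$ and the step size $\alpha$ [1]. Yang [2] proposed to replace the usual heuristics for these numbers by a small optimization problem, which minimizes the next duality gap over $0\le\alpha,\sigma\le1$ under a proximity condition. He stated the bound $O(\sqrt n\log(1/\epsilon))$ and regarded it as very conservative. His choice is optimal, however, only for a single iteration and only under the imposed constraints. One may therefore ask how many iterations could be saved by planning ahead, by enlarging the neighborhood, or by going beyond the full Newton step.

Much is known about methods whose entire trajectory stays in a narrow neighborhood. Their iteration counts are described by the curvature integral of Sonnevend, Stoer, and Zhao [3, 4, 5]. Dadush, Ma, Natura, and Végh [6] compare a trust-region method with the best polygonal path in such a neighborhood. The corresponding comparison for the wide neighborhood in [7] loses a polynomial factor in $n$. Worst-case lower bounds include the $\Omega(n^{1/3})$ bound of Todd and Ye [8] for long-step methods and the redundant Klee–Minty cubes of [9], which come within logarithmic factors of $\sqrt n$.

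These results do not determine the value of the constraint $\alpha\le1$. A Newton step of size $\alpha\gg1$ may begin and end in the narrow neighborhood while its midpoint has a residual of order $\alpha$. Such a step can bypass a part of the central path that has many turns.

We show that the possible gain is proportional to the permitted step size times the permitted $\ell_2$ radius, until it reaches $\sqrt n$. This statement concerns halving the gap, with the $\ell_\infty$ radius fixed. The main tool is an estimate of the curvature integral along a segment that may lie far outside every fixed $\ell_2$ neighborhood. Matching examples show that the estimate is sharp. We also obtain a polynomial gain on a class of problems without specially tuned data. For this we use plain Newton steps to reproduce the repeated correctors of [10, 11]. Occasional long steps are known to accelerate gradient descent [12, 13], by a different mechanism.

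Section 2 fixes the model. Section 3 proves a lower bound for every choice of the parameters. Section 4 gives the examples and the periodic schedule, and Section 5 concludes.

## 2 Problem Descriptions

We consider the pair
$$\min\ c^Tx\ \text{ s.t. } Ax=b,\ x\ge0,\qquad\qquad \max\ b^Ty\ \text{ s.t. } A^Ty+s=c,\ s\ge0, \tag{1}$$
with $x,s\in\mathbb R^n$, and we omit $y$ when writing a primal-dual point. The all-ones vector is $e$, the Euclidean norm is $\|\cdot\|$, and $\circ$ is the componentwise product. Quotients and powers of vectors are also componentwise. The gap and the residual of a feasible point are
$$\mu=x^Ts/n,\qquad u=x\circ s-\mu e.$$

**Assumptions:**

1. $A$ has full row rank.
2. There is a feasible point with $(x,s)>0$.
3. The number $\theta\in(0,1)$ is fixed. Constants, including those in $O$, $\Omega$, and $\Theta$, depend at most on $\theta$.

The Newton step with parameters $\alpha\ge0$ and $\sigma\in[0,1]$ leads to $(x^+,s^+)=(x+\Delta x,s+\Delta s)$, where
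$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\circ\Delta x+x\circ\Delta s=-\alpha(1-\sigma)\mu e-\alpha u. \tag{2}$$
Since $\Delta x^T\Delta s=0$, we have
$$\mu^+=(1-\alpha(1-\sigma))\mu,\qquad u^+=(1-\alpha)u+\Delta x\circ\Delta s. \tag{3}$$

For $\bar\theta\ge\theta$, let
$$\mathcal F(\bar\theta)=\{(x,s)\text{ feasible}:\ \|u\|\le\bar\theta\mu,\ \|u\|_\infty\le\theta\mu\}.$$
Its points with $\mu>0$ are strictly positive. The set $\mathcal F(\theta)$ is the neighborhood of [2] together with the optimal solutions.

Write $(\Delta x,\Delta s)=-\alpha(\dot x(\sigma),\dot s(\sigma))$. In each iteration, *Yang's algorithm* [2, Algorithm 3.1] uses a solution of
$$\max\ \alpha(1-\sigma)\quad\text{s.t.}\quad 0\le\alpha,\sigma\le1,\qquad \alpha\|\dot x(\sigma)\circ\dot s(\sigma)\|\le\theta\sigma\mu. \tag{4}$$
By (3) and the triangle inequality, applied to every shorter step as well, its iterates remain in $\mathcal F(\theta)$.

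Fix an initial point in $\mathcal F(\theta)$ with gap $\mu_0>0$, and let $0<\epsilon\le1/2$. An *$(\bar\alpha,\bar\theta)$-schedule*, where $\bar\alpha\ge1$, is any sequence of Newton steps with $\alpha\le\bar\alpha$ whose iterates lie in $\mathcal F(\bar\theta)$. Its parameters may be chosen with complete knowledge of the problem. Let $K(\bar\alpha,\bar\theta,\epsilon)$ be the least number of iterations in which such a schedule reaches $\mu\le\epsilon\mu_0$. Let $K_Y(\epsilon)$ be the number used by Yang's algorithm. Then $K_Y(\epsilon)\ge K(1,\theta,\epsilon)$.

## 3 A Lower Bound for Every Selection of the Parameters

Let $(x_c,s_c)$ be the central point with gap $\mu$, so that $x_c\circ s_c=\mu e$. In this section a prime denotes differentiation with respect to $\tau=\log\mu$. Put
$$a=x_c'/x_c,\qquad g=a\circ(e-a),\qquad \chi=1+\|g\|^{1/2},\qquad J(\epsilon)=\int_{\log(\epsilon\mu_0)}^{\log\mu_0}\chi\,d\tau.$$
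Apart from the term $\log(1/\epsilon)$, this is the curvature integral of [3]. We have $s_c'/s_c=e-a$, and $a$ is the orthogonal projection of $e$ onto $W=\ker(A\operatorname{diag}(x_c))$. Thus $\|g\|\le\|a\|\|e-a\|\le n$. Since $|a_i|$ and $|1-a_i|$ differ by at most one,
$$\max\{\|a\|_\infty,\|e-a\|_\infty\}\le\chi\le1+\sqrt n. \tag{5}$$

For a feasible point, we write $\hat x=x/x_c$ and $\hat s=s/s_c$, where the central point has the same gap.

**Lemma 3.1.** *If a feasible point has $\mu>0$ and $\|u\|\le B\mu$, then $\|\sqrt{\hat x}-e\|\le2B$ and $\|\sqrt{\hat s}-e\|\le2B$.*

**Proof:** Let $w=\hat x\circ\hat s=e+u/\mu$. From $e^Tw=n$ and $(x-x_c)^T(s-s_c)=0$ we get $e^T(\hat x+\hat s)=2n$. Hence
$$\|\sqrt{\hat x}-\sqrt{\hat s}\|^2=2n-2e^T\sqrt w=\|\sqrt w-e\|^2\le B^2.$$
Each $w_i^{1/4}$ lies between $\sqrt{\hat x_i}$ and $\sqrt{\hat s_i}$, and $\|w^{1/4}-e\|\le B$. The claim follows from the triangle inequality. $\Box$

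The next lemma adapts the curvature estimate of [4] to Yang's algorithm, for every $\theta<1$.

**Lemma 3.2.** *$K_Y(\epsilon)=O(J(\epsilon))$.*

**Proof:** At a point of $\mathcal F(\theta)$ with $\mu>0$, Lemma 3.1 shows that the components of $\hat x$ and $\hat s$ lie in $[(1-\theta)/9,9]$, and that $\|\hat x-e\|,\|\hat s-e\|\le8$. For $\xi\in W$ and $\zeta\in W^\perp$, it follows that
$$\|\xi\|+\|\zeta\|=O(\|\hat s\circ\xi+\hat x\circ\zeta\|), \tag{6}$$
because the two terms on the right become orthogonal after division by $\sqrt{\hat x\circ\hat s}$.

Take $h=1/(2\chi)$ and $\sigma=1-h\ge1/2$. The vectors $\xi=\dot x(\sigma)/x_c-ha\in W$ and $\zeta=\dot s(\sigma)/s_c-h(e-a)\in W^\perp$ satisfy
$$\hat s\circ\xi+\hat x\circ\zeta=u/\mu-h(\hat s-e)\circ a-h(\hat x-e)\circ(e-a).$$
By (5) and (6), $\|\xi\|+\|\zeta\|=O(1)$. Consequently
$$\|\dot x(\sigma)\circ\dot s(\sigma)\|=\mu\|(ha+\xi)\circ(h(e-a)+\zeta)\|=O(\mu).$$
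A positive constant $\alpha$ is therefore feasible in (4) with this $\sigma$. Every iteration decreases $\tau$ by at least $c_0/\chi$, for a constant $c_0>0$.

The vectors $(x_c''-x_c')/x_c=a'-g$ and $(s_c''-s_c')/s_c=-a'-g$ are orthogonal. Thus $\|a'\|=\|g\|$, and
$$\|g'\|\le\|e-2a\|_\infty\|g\|\le2\chi\|g\|. \tag{7}$$
This implies that $1/\chi$ is $1$-Lipschitz in $\tau$. Every iteration except possibly the last therefore accounts for at least $\log(1+c_0)$ of the integral $J(\epsilon)$. Since $J(\epsilon)\ge\log2$, the lemma follows. $\Box$

We now bound the curvature integral along a segment with a large residual. Individual components of the segment may differ greatly from those of the central path, so we compare the two velocities on average.

**Lemma 3.3.** *Let $0<d\le1$ and $B\ge1$. Let $(x,s)$ be an affine function of $\mu$ which, for $|\tau-\tau_0|\le3d$, is feasible and strictly positive, has gap $\mu$, and satisfies $\|u\|\le B\mu$. Then*
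$$\int_{\tau_0-d}^{\tau_0+d}\chi\,d\tau=O(B).$$

**Proof:** We work on $|\tau-\tau_0|\le2d$. Put
$$\bar a=x'/x,\qquad \bar g=\bar a\circ(e-\bar a),\qquad \delta=a-\bar a.$$
Since $x''=x'$, we have $\bar a'=\bar g$. Positivity of $x$ at $\tau\pm d$ gives $\|\bar a\|_\infty\le2/d$.

The residual $u$ is a quadratic polynomial in $\mu$. Interpolation at three equally spaced values of $\mu$ gives $\|u'\|=O(B\mu/d)$ and $\|u''\|=O(B\mu/d^2)$. Differentiating $x\circ s=\mu e+u$ yields
$$2x'\circ s'=u''-u',\qquad \mu\bar g=\bar a^2\circ u+x'\circ s'-\bar a\circ u'.$$
Therefore
$$\|\bar g\|=O(B/d^2),\qquad \|\bar g\|_\infty=O(1/d^2). \tag{8}$$
Writing $\hat x-e=2(\sqrt{\hat x}-e)+(\sqrt{\hat x}-e)^2$ and using Lemma 3.1, we obtain
$$|\bar g^T(\hat x-e)|=O(B^2/d^2). \tag{9}$$

The vector $s_c'$ is orthogonal to $x-x_c$, $x'$, and $x_c'$. In other words,
$$(e-a)^T(\hat x-e)=0,\qquad (e-a)^T(\bar a\circ\hat x)=0,\qquad (e-a)^Ta=0.$$
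Let $H=\delta^T(\hat x-e)$. By the first relation, $H=(e-\bar a)^T(\hat x-e)$. Since $\hat x'=-\delta\circ\hat x$,
$$H'=-\bar g^T(\hat x-e)-\sum_i(1-\bar a_i)\delta_i(\hat x_i-1)-(e-\bar a)^T\delta.$$
The other two relations give
$$(e-\bar a)^T\delta=\|\delta\|^2+\sum_i(1-a_i)\bar a_i(\hat x_i-1).$$
Substituting $1-a_i=1-\bar a_i-\delta_i$, we arrive at the identity
$$\|\delta\|^2=-H'-2\bar g^T(\hat x-e)-\sum_i(1-2\bar a_i)\delta_i(\hat x_i-1). \tag{10}$$

Choose a smooth function $\phi$ with values in $[0,1]$ that equals one for $|\tau-\tau_0|\le d$ and vanishes for $|\tau-\tau_0|\ge2d$, with $\phi'=O(1/d)$ and $\phi''=O(1/d^2)$. Let
$$E=\int\phi^2\|\delta\|^2d\tau,\qquad \beta_i=2\phi'-\phi(1-2\bar a_i).$$
Uniformly in $i$, we have $\beta_i=O(1/d)$ and $(\phi\beta_i)'=O(1/d^2)$. Multiply (10) by $\phi^2$, integrate by parts, and use (9). This gives
$$E=\int\phi\sum_i\beta_i\delta_i(\hat x_i-1)\,d\tau+O(B^2/d). \tag{11}$$

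We split $\hat x_i-1$ into its positive and negative parts. Lemma 3.1 gives $\|(e-\hat x)_+\|\le4B$. By the Cauchy–Schwarz inequality, the negative parts contribute $O(B\sqrt{E/d})$ to (11).

For the positive parts, define $\psi(z)=z-1-\log z$ for $z\ge1$, and $\psi(z)=0$ for $0<z<1$. Then
$$\delta_i(\hat x_i-1)_+=-(\psi(\hat x_i))',\qquad 0\le\psi(z)\le2(\sqrt z-1)^2.$$
After integration by parts, their contribution is $\int\sum_i(\phi\beta_i)'\psi(\hat x_i)\,d\tau$, which is $O(B^2/d)$ by Lemma 3.1.

Thus $E=O(B\sqrt{E/d}+B^2/d)$, and so $E=O(B^2/d)$. Finally, $g=\bar g+(e-2\bar a)\circ\delta-\delta^2$ and (8) imply $\chi=O(\sqrt B/d+\|\delta\|)$. The required integral is $O(\sqrt B+\sqrt{dE})=O(B)$. $\Box$

**Lemma 3.4.** *$J(\epsilon)=O\big(\bar\alpha\bar\theta\,[K(\bar\alpha,\bar\theta,\epsilon)+\log(1/\epsilon)]\big)$.*

**Proof:** Consider one step of a schedule with $\mu^+<\mu$ and $\mu>\epsilon\mu_0$. By (3),
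$$\|\Delta x\circ\Delta s\|\le2\bar\alpha\bar\theta\mu,\qquad \|\Delta x\circ\Delta s\|_\infty\le2\bar\alpha\mu.$$
The point $(x,s)+t(\Delta x,\Delta s)$ has gap $\mu(t)=(1-t)\mu+t\mu^+$ and residual
$$u(t)=(1-t)u+tu^+-t(1-t)\Delta x\circ\Delta s. \tag{12}$$
Let $I$ be the interval of values of $\tau$ covered by the step. It is a half-line if $\mu^+=0$. Let $L=\min\{1,|I|\}$, so that $\mu-\mu^+\ge L\mu/2$. Let $r$ denote the distance from $\log\mu(t)$ to the nearest endpoint of $I$.

Inside $I$ we have
$$(1-t)\mu\le\mu(t),\qquad t\le\frac2L\log\frac{\mu}{\mu(t)},\qquad (1-t)\mu\le\frac{2\mu(t)}L\log\frac{\mu(t)}{\mu^+}.$$
Hence $t(1-t)\mu\le\min\{1,2r/L\}\mu(t)$, and
$$\|u(t)\|=O\big(\bar\theta+\bar\alpha\bar\theta\min\{1,r/L\}\big)\mu(t). \tag{13}$$

Extend $I$ beyond each endpoint by $r_*=c_1L/\bar\alpha$, where $c_1>0$ is a small constant. Beyond the upper endpoint, $|t|\le4c_1/\bar\alpha$. Beyond the lower endpoint, $(t-1)\mu\le4c_1\mu(t)/\bar\alpha$. In both cases (12) shows that (13) remains true and that
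$$\|u(t)\|_\infty\le(\theta+O(c_1))\mu(t)<\mu(t).$$
By continuity, the extended segment is strictly positive.

For $\tau_0\in I$ at distance $r$ from the nearest endpoint, take $d=\min\{1,(r+r_*)/3\}$. Then $r_*/3\le d\le L$, and $[\tau_0-3d,\tau_0+3d]$ lies in the extended interval. If $d<1$, all its points are within $6d$ of an endpoint of $I$. By (13), whether or not $d<1$, Lemma 3.3 applies with $B=O(\bar\alpha\bar\theta d/L)$. The mean of $\chi$ on $(\tau_0-d,\tau_0+d)$ is thus $O(\bar\alpha\bar\theta/L)$.

Let $I_\epsilon=I\cap[\log(\epsilon\mu_0),\infty)$. Cover $I_\epsilon$ by a minimal finite family of these intervals with centers in $I_\epsilon$. No point belongs to more than two of them, so their total length is at most $2|I_\epsilon|+4L$. Since $|I_\epsilon|/L\le1+|I_\epsilon|$,
$$\int_{I_\epsilon}\chi\,d\tau=O\big(\bar\alpha\bar\theta(1+|I_\epsilon|)\big).$$
Summing over the steps of a shortest schedule proves the lemma. $\Box$

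Lemmas 3.2 and 3.4, together with (5), give the main result of this section.

**Theorem 3.1.** *For every problem satisfying the assumptions, every initial point in $\mathcal F(\theta)$ with $\mu_0>0$, and all $\bar\alpha\ge1$, $\bar\theta\ge\theta$, and $0<\epsilon\le1/2$,*
$$K_Y(\epsilon)=O\Big(\min\{\bar\alpha\bar\theta,\sqrt n\}\,\big[K(\bar\alpha,\bar\theta,\epsilon)+\log(1/\epsilon)\big]\Big).$$
*In particular, every $(\bar\alpha,\bar\theta)$-schedule needs $\Omega\big(K_Y(1/2)/\min\{\bar\alpha\bar\theta,\sqrt n\}\big)$ iterations to halve the gap.*

## 4 Examples and a Periodic Schedule

We first show that the factor in Theorem 3.1 is attained. We then describe a schedule that benefits from long steps on a broader class of problems.

### 4.1 Problems solved in two iterations

We arrange that two Newton steps reach an optimal solution while a certain linear function $f$ remains zero. On the central path, $f$ moves away from zero, and this forces the path to pass many edges of a polygon. As in [9], repeated constraints serve as weights.

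Fix distinct rationals $q_1,q_2\in(1,1+\theta/2)$. Put $p_j=1/q_j$, and choose positive integers $m_j,k_j$ with $m_j/k_j=q_j^3$. For $h=0$, these numbers satisfy
$$m_jp_j(1-p_j)=k_jq_j(q_j-1)\quad(j=1,2),\qquad \frac{1-h(p_1+q_1)}{p_1q_1}=\frac{1-h(p_2+q_2)}{p_2q_2}=:\lambda. \tag{14}$$

For small $h>0$, we maintain (14) by changing only $(p_2,q_2)$. The curve defined by the first equation for $j=2$ has tangent $(2q_2-1,\ q_2^2(q_2-2))$ at the original point. The derivative of $p_2q_2$ along this tangent is $3q_2(q_2-1)\ne0$. The implicit function theorem gives a continuous solution of (14) for $0\le h\le h_0$, where $0<h_0\le1/2$ is a constant. We may assume that
$$1-\theta/2<p_j<1<q_j<1+\theta/2,\qquad 1/2\le\lambda\le2.$$

Let $N$ be a large integer and $M=\lfloor\sqrt{\eta N}\rfloor$, where the constant $\eta\in(0,1)$ is chosen in Lemma 4.2. Put $\gamma_i=i/M$ for $-M\le i\le M$. For $(z_0,z_1,z_2,v)\in\mathbb R^4$, let
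$$f=\frac{p_2}{1-p_2}(z_2-z_0)-\frac{p_1}{1-p_1}(z_1-z_0).$$
The following table defines the components of $x$ and of a vector $a^0$.

| Group | Component of $x$ | Copies | Component of $a^0$ |
|---|---|---|---|
| $0$ | $1-z_0$ | $N$ | $1$ |
| $j=1,2$ | $1-p_jz_j$ | $m_jN$ | $p_j$ |
| $j=1,2$ | $1+(q_j-1)z_j$ | $k_jN$ | $1-q_j$ |
| polygon | $v$ | $M^2$ | $0$ |
| polygon | $\omega_i=1-v-2\gamma_if+\gamma_i^2$ | one for each $i$ | $0$ |

Choose $A$ of full row rank and $b$ so that $Ax=b$ describes this affine space. There are $\Theta(N)$ variables.

Let $x^0$ correspond to $z_0=z_1=z_2=0$ and $v=v_0$, where $v_0\in(0,1)$ solves
$$M^2/v=\sum_i1/\omega_i \tag{15}$$
with $f=0$. Set $c=s^0=e/x^0$. Then $(x^0,s^0)$ is central, with $\mu_0=1$.

Any larger dimension can be obtained by adding variables with zero columns in $A$ and $c_i=x_i^0=s_i^0=1$. They behave like group 0 in Lemma 4.1 and do not affect Lemma 4.2.

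Put $g^0=a^0\circ(e-a^0)$. Then $\|g^0\|_\infty\le\theta$ and $\|g^0\|=\Theta(\sqrt N)$.

**Lemma 4.1.** *For $0\le t\le1/2$, the Newton step from $(x^0,s^0)$ with $\alpha=1$ and $\sigma=1-t$ gives a strictly positive point with gap $1-t$ and residual $t^2g^0$. If $t=h>0$, a second step with*
$$\alpha=2+\lambda/h^2,\qquad \sigma=1-1/\alpha$$
*gives an optimal solution.*

**Proof:** By (15) and the symmetry $\gamma_{-i}=-\gamma_i$, the polygon contributes a constant to $c^Tx$. Multiplying the polygon components of $s^0$ by a common factor therefore preserves solvability of $A^Ty+s=c$. By the first equation in (14), so does subtracting a multiple of $e-a^0$ on group $j$.

It follows that
$$x^1=x^0\circ(e-ta^0),\qquad s^1=s^0\circ(e-t(e-a^0))$$
is feasible, with $z_0=z_1=z_2=t$, $f=0$, and $v=v_0$. It is strictly positive, satisfies (2), and has the stated gap and residual.

Define $x^*$ by $z_0=1$, $z_j=1/p_j$, and $v=v_0$. Again $f=0$. Let $s^*$ equal $e$ on group 0, equal $e-(e-a^0)/q_j$ on group $j$, and vanish on the polygon. This pair is feasible and complementary, hence optimal.

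For $t=h$ and the stated parameters, the last equation of (2) for the step from $(x^1,s^1)$ to $(x^*,s^*)$ reads
$$s^1\circ x^*+x^1\circ s^*=(1-h)e-\lambda g^0.$$
On group 0 and the polygon, both sides equal $1-h$. On group $j$, omitting the index, it consists of the equations
$$(1-hp)\Big(1-\frac{1-p}q\Big)=1-h-\lambda p(1-p),\qquad (1-hq)\Big(1+\frac{q-1}p\Big)=1-h+\lambda q(q-1).$$
Both follow from $\lambda pq=1-h(p+q)$. $\Box$

**Lemma 4.2.** *If $h_0$ and $\eta$ are sufficiently small constants and $N$ is sufficiently large, then $J(1/2)=\Omega(\sqrt N)$, uniformly for $0\le h\le h_0$.*

**Proof:** First take $h=0$ and delete the polygon. At gap $\mu=1-t$, the central point has $z_0=t$. On group $j$, we seek it in the form $x=e-za^0$, $s=e-\tilde z(e-a^0)$. Centrality says that $p$ and $1-q$ are the roots of the polynomial
$$z\tilde z\,Z^2+(z-\tilde z-z\tilde z)Z+\tilde z-t.$$
Evaluating at $Z=1$ and $Z=0$ gives the equivalent equations
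$$z-t=q(1-p)z\tilde z,\qquad \tilde z-t=p(1-q)z\tilde z.$$
They have an analytic solution near $t=z=\tilde z=0$. Since $pq=1$,
$$\frac p{1-p}(z-t)=z\tilde z=t^2+(p+q-2)t^3+O(t^4).$$
Thus $f=(p_2+q_2-p_1-q_1)t^3+O(t^4)$. The cubic coefficient is nonzero because $q+1/q$ is strictly increasing for $q>1$. Fix $\mu_*\in(1/2,1)$ at which $f_*:=|f|$ lies in $(0,1/4)$.

Now restore the polygon. After minimization over $v$, the central point at $\mu_*$ minimizes the convex function
$$F_h(z_0,z_1,z_2)+G(f)/N,\qquad G(f)=\min_v\Big(-M^2\log v-\sum_i\log\omega_i\Big).$$
Here $F_h$ is $1/N$ times the sum of $x_i/\mu_*-\log x_i$ over groups 0, 1, and 2. It is strictly convex and independent of $N$.

The minimizing $v$ satisfies (15). Suppose that $|f|\le1/2$ and $M\ge5$. Then $v>1/2$, since otherwise all $\omega_i\ge1/4$, contradicting (15). Hence
$$|dG/df|=\Big|2\sum_i\gamma_i/\omega_i\Big|\le4M^2\le4\eta N.$$
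Take a small closed ball around the minimizer of $F_0$, inside its domain, on which $f_*/2<|f|<1/2$. On the boundary of the ball, $F_0$ exceeds its minimum by a positive constant. Replacing $F_0$ by $F_h+G/N$ leaves the boundary values above the value at the center, if $h_0$ and $\eta$ are small. By convexity, the new minimizer lies in the ball. Along the central path, $|f|$ therefore goes from zero at $\mu=1$ to at least $f_*/2$ at $\mu_*$.

At a central point with $f=\gamma_k$, we have $\omega_i=\omega_k+(i-k)^2/M^2$. Put $D=M^2\omega_k>0$. Since $v=1-\omega_0<1$, equation (15) gives
$$1\le\sum_{i\in\mathbb Z}\frac1{D+i^2}\le\frac1D+\frac\pi{\sqrt D}.$$
Thus $\omega_k\le16/M^2$ when $f=\gamma_k$. When $f=\gamma_{k\pm8}$, we have $\omega_k\ge64/M^2$. Between these two events, $\int\|a\|_\infty d\tau\ge\log4$.

The first passages of $f$ through $\gamma_0,\gamma_8,\gamma_{16},\dots$, or through their negatives, give at least $\lfloor f_*M/16\rfloor$ such intervals with disjoint interiors. The claim follows from (5). $\Box$

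**Theorem 4.1.**

*(i) For all $\bar\alpha\ge1$, $\bar\theta\ge\theta$, and $n\ge2$, there is a problem with $n$ variables, real data, and a central initial point such that*
$$K(\bar\alpha,\bar\theta,1/2)\le2,\qquad K_Y(1/2)\ge K(1,\theta,1/2)=\Omega(\min\{\bar\alpha\bar\theta,\sqrt n\}).$$

*(ii) For all sufficiently large $n$, there is such a problem with $K(1,\theta,1/2)=\Omega(\sqrt n)$ on which the first iteration of Yang's algorithm, followed by one Newton step of size $\Theta(\sqrt n)$, gives an optimal solution.*

**Proof:** By Lemmas 3.4 and 4.2, the constructed problems have $K(1,\theta,1/2)=\Omega(\sqrt N)$.

(i) Let $B=\min\{\bar\alpha\bar\theta,\sqrt n\}$ and $N=\lfloor c_2B^2\rfloor$, with a small constant $c_2>0$. If $N$ is too small for Lemma 4.2, then $B=O(1)$. In that case the problem $\min\{e^Tx:x_1=1,\ x\ge0\}$ suffices, because its central path is straight. Otherwise we use the construction, padded to $n$ variables.

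Case 1: $\bar\alpha\ge4/h_0^2$. Take $h=2/\sqrt{\bar\alpha}$. For small $c_2$, we have $h^2\|g^0\|\le\bar\theta/2$ and $h^2\|g^0\|_\infty\le\theta/2$. The first iterate in Lemma 4.1 thus lies in $\mathcal F(\bar\theta)$. The second step has size at most $2+\bar\alpha/2\le\bar\alpha$.

Case 2: $\bar\alpha<4/h_0^2$. Take $h=0$. For small $c_2$, we have $\|g^0\|\le\bar\theta$. The single step with $t=1/2$ halves the gap and ends in $\mathcal F(\bar\theta)$.

(ii) Take $N=\lfloor c_2n\rfloor$ and pad to $n$ variables. By continuity, some $h\in(0,h_0)$ satisfies $h^2\|g^0\|=\theta(1-h)$. Then $h^{-2}=\Theta(\sqrt n)$. At the initial point, with $t=\alpha(1-\sigma)$, the proximity constraint in (4) becomes $t^2\|g^0\|\le\theta(\alpha-t)$. The solution of (4) is therefore $\alpha=1$, $t=h$, and Lemma 4.1 applies. $\Box$

**Remark 4.1.** No foresight is needed in (ii). The rule that minimizes $\mu^+$ over all $\alpha\ge0$ and $\sigma\in[0,1]$, subject to the next iterate lying in $\mathcal F(\theta)$, has the same first iterate. It therefore terminates after two iterations.

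### 4.2 A periodic schedule

The preceding examples depend on the exact relation (14). A polynomial gain is also possible without such a relation.

Let $\Pi$ be the orthogonal projection onto $W=\ker(A\operatorname{diag}(x_c))$. Suppose that $\kappa\in[1,\sqrt n]$ bounds the $\ell_\infty$ operator norms of $\Pi$ and $I-\Pi$ for all $\mu\in[\epsilon\mu_0,\mu_0]$. For a direct sum of problems with at most $n_1$ variables each, one may take $\kappa=\sqrt{n_1}$.

By (3), a full Newton step leaves the residual $\Delta x\circ\Delta s$. In the next system (2), this residual plays the role of Mehrotra's corrector term [10]. The following schedule repeats this correction at a very small scale and then enlarges the resulting step.

**Algorithm 4.1**

Parameters: $h=1/(16\kappa^2)$, $t=n^{-4}$, $k=\lceil\log_2n\rceil$. Initial point: a central point.

**while** $\mu>\epsilon\mu_0$

- Step 1: Perform $k$ rounds. Each consists of one Newton step with $(\alpha,\sigma)=(1,1-th)$, followed by two with $(\alpha,\sigma)=(1+t^{-1/2},1)$.
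- Step 2: Take one Newton step with $(\alpha,\sigma)=(1/t,1-th)$.
- Step 3: Take two Newton steps with $(\alpha,\sigma)=(1,1)$.

**end (while)**

**Theorem 4.2.** *Under the above bound on the projections, and for sufficiently large $n$, Algorithm 4.1 is an $(n^4,\theta)$-schedule. It stops after $O(\kappa^2\log n\log(1/\epsilon))$ iterations. On the same problem,*
$$K(1,\theta,1/2)=\Omega\big(2^{-\kappa}\|g(\mu_0)\|^{1/2}\big).$$

**Proof:** We show by induction that each cycle begins with $\|u\|_\infty\le th\mu$. Newton steps are invariant under positive diagonal scaling. We may thus assume that the gap at the beginning of the cycle is one and that the corresponding central point is $(e,e)$. Fix $\Pi$ at this point, and define
$$Q(r)=(\Pi r)\circ((I-\Pi)r),\qquad \Phi(V)=Q(he+V).$$
On the ball $\|V\|_\infty\le h$, we have $\|\Phi(V)\|_\infty\le4\kappa^2h^2=h/4$, and $\Phi$ has Lipschitz constant at most $4\kappa^2h=1/4$. It has a fixed point $V^*$ in this ball.

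By Lemma 3.1, the cycle begins at Euclidean distance $O(\sqrt n\,t)$ from $(e,e)$. Each of the $3k$ iterations of Step 1 will have a right-hand side $r$ in (2) with $\|r\|_\infty=O(t)$. Estimate (6) holds whenever all components lie in $[1/2,2]$, so inductively the distance remains $O(k\sqrt n\,t)=O(nt)$. At such points, for any right-hand side $r$,
$$\Delta x=\Pi r+O(nt\|r\|),\qquad \Delta s=(I-\Pi)r+O(nt\|r\|),\qquad \Delta x\circ\Delta s=Q(r)+O(nt\|r\|^2). \tag{16}$$
Also $\mu=1-O(kt)$ throughout Step 1. Vector errors below are measured in the $\ell_\infty$ norm.

Suppose that a round begins with $u=tV$ and $\|V\|_\infty\le h$. Its first step has $r=-t(h\mu e+V)$. By (3) and (16), it leaves the residual $t^2(\Phi(V)+O(n^{-2}))$.

The next two steps have right-hand sides $O(t^{3/2})$ and $O(t)$. Each multiplies the residual by $-t^{-1/2}$, and they add errors $O(nt^3)$ and $O(nt^2)$, respectively. The round thus ends with $u=tV^+$, where
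$$V^+=\Phi(V)+O(n^{-2}).$$
Since $h\ge1/(16n)$, we have $\|V^+\|_\infty\le h$ for large $n$. After $k$ rounds, $V-V^*=O(4^{-k}+n^{-2})$, and hence $\Phi(V)-V=O(n^{-2})$.

Step 2 has $r=-(h\mu e+V)$. It changes each component by at most $2\kappa h+o(1)\le1/8+o(1)$, so positivity is preserved. It multiplies the gap by $1-h$ and leaves the residual
$$(t-1)V+\Phi(V)+O(n^{-2})=O(n^{-2}).$$
Thus $\|u\|=O(n^{-3/2})$. By (3) and (6), each iteration in Step 3 gives $\|u^+\|=O(\|u\|^2)$. The cycle ends with $\|u\|=O(n^{-6})$, which is at most $th\mu$ for large $n$.

This completes the induction and shows that all iterates lie in $\mathcal F(\theta)$. There are at most $\lceil h^{-1}\log(1/\epsilon)\rceil$ cycles, each with $3k+3$ iterations.

Finally, $a=\Pi e$ gives $\|e-2a\|_\infty\le2\kappa$. By (7), $\|g(\mu)\|\ge4^{-\kappa}\|g(\mu_0)\|$ for $\mu\in[\mu_0/2,\mu_0]$. Lemma 3.4 now gives the lower bound. $\Box$

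**Remark 4.2.** Suppose that $\kappa$ is bounded and $\|g(\mu_0)\|$ is at least a fixed multiple of $\sqrt n$. This holds, for instance, for direct sums of problems drawn from a fixed finite list, each having $g(\mu_0)\ne0$. Algorithm 4.1 then halves the gap in $O(\log n)$ iterations. Every schedule in $\mathcal F(\theta)$ with $\alpha\le1$ needs $\Omega(n^{1/4})$.

## 5 Conclusions

For halving the gap, Yang's algorithm is within a constant factor of the best schedule that obeys its restrictions. With the $\ell_\infty$ radius fixed, allowing step sizes up to $\bar\alpha$ and an $\ell_2$ radius $\bar\theta$ makes the largest possible gain $\Theta(\min\{\bar\alpha\bar\theta,\sqrt n\})$. The constraint $\alpha\le1$ alone can account for the whole factor $\sqrt n$.

We have proved sharpness for $\epsilon=1/2$, and do not claim that the dependence on $\epsilon$ in Theorem 3.1 is sharp. We have also not determined whether unbounded step sizes improve the worst-case bound over all linear programs. Algorithm 4.1 amplifies very small residuals, so its behavior in floating-point arithmetic would need a separate study.

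## References

[1] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia (1997).

[2] Y. Yang, An efficient polynomial interior-point algorithm for linear programming, arXiv:1304.3677 (2013).

[3] G. Sonnevend, J. Stoer, and G. Zhao, On the complexity of following the central path of linear programs by linear extrapolation II, *Mathematical Programming* 52 (1991).

[4] G. Zhao and J. Stoer, Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals, *Applied Mathematics and Optimization* 27 (1993).

[5] R. D. C. Monteiro and T. Tsuchiya, A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms, *Mathematical Programming* 115 (2008).

[6] D. Dadush, H. Ma, B. Natura, and L. A. Végh, Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following, https://homepages.cwi.nl/~dadush/papers/trust-region.pdf.

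[7] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, Interior point methods are not worse than Simplex, *SIAM Journal on Computing* (2025), arXiv:2206.08810.

[8] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Annals of Operations Research* 62 (1996).

[9] A. Deza, E. Nematollahi, and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Mathematical Programming* 113 (2008).

[10] S. Mehrotra, On the implementation of a primal-dual interior point method, *SIAM Journal on Optimization* 2 (1992).

[11] T. J. Carpenter, I. J. Lustig, J. M. Mulvey, and D. F. Shanno, Higher-order predictor-corrector interior point methods with application to quadratic objectives, *SIAM Journal on Optimization* 3 (1993).

[12] B. Grimmer, Provably faster gradient descent via long steps, *SIAM Journal on Optimization* 34 (2024).

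[13] J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule, arXiv:2309.07879 (2023).
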